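# Lower bounds for minimizing a loss through low-dimensional subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

Random subspace methods minimize a loss on $\mathbb R^d$ by passing a sequence of $k$-dimensional subproblems to an exact black-box solver. We bound from below the number of calls made by any such method, adaptive or randomized, when $k$ is at most a small constant times $d$. For quadratics we find the leading constant. For each $\beta>0$ there is a relative accuracy, independent of $d$ and $k$, that $(1-\beta)d^2/(2k)$ calls are unlikely to reach on a random Wishart quadratic. On the other hand, $d^2/(2k)+\lceil d/k\rceil$ calls minimize every strictly convex quadratic exactly. Known lower bounds for function values imply only order $d^2/k^2$. For smooth strongly convex losses of unrestricted condition number, we show that relative accuracy $\epsilon_0\le d^{-7}$ requires $\Omega\big(d^2\log(1/\epsilon_0)/(k\log d)\big)$ calls. The proofs compute the distribution of the Hessian given the solver's answers. Each answer multiplies its density by a determinant, and our main lemma neutralizes all of these determinants at small total cost.

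## 1 Introduction

We study how many $k$-dimensional optimization problems must be solved in order to solve one in dimension $d$. The question comes from the paper *A new stochastic optimization technique for combating data poisoning attacks*, which we cite as [S]. That paper assumes a black box which minimizes a smooth loss $\ell$ on any $k$-plane, and applies it to random planes through the current iterate. Its Theorem 3 guarantees
$$\ell(x)-\alpha\le\epsilon_0\,(\ell(x_0)-\alpha),\qquad \alpha=\min\ell,$$
after a number of rounds proportional to $\log(1/\epsilon_0)$. The dimensions $d$ and $k$ enter this guarantee only through an assumption on a *gap parameter* of the loss.

This leaves open what the black box can do without that assumption, and whether a better choice of planes would help. We show that, for $k\le cd$, every method needs order $d^2/k$ calls to reach a small constant accuracy, even on quadratics. On general smooth convex losses it must pay this price again for each further factor $d^{7}$ of accuracy.

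**Difficulty of the problem.** A call returns $k$ real numbers and a quadratic has about $d^2/2$ coefficients, so $d^2/(2k)$ is a natural guess. Counting does not prove it. The algorithm has to approximate only $d$ numbers, and it chooses its planes adaptively. Moreover, each answer is an exact, nonlinear function of a $k\times k$ block of the Hessian. Revealing that block removes the nonlinearity, but about $d^2/k^2$ blocks determine the whole Hessian. An argument that reveals them therefore loses a factor of $k$.

**Our approach.** We draw the Hessian from a Wishart distribution and condition on the answers themselves. Each call imposes at most $k$ linear equations and multiplies the density by a determinant. An integration by parts then writes the number of remaining degrees of freedom as a sum. One term measures the algorithm's error, and the others come from the determinants. We make the latter small by answering some additional queries of our own choosing. A potential argument shows that $O(d)$ of these suffice on average, however many calls the algorithm made.

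**Significance of our results.** Theorem 4 shows that, for $k=o(d)$, the classical method of parallel planes is optimal on quadratics up to a factor $1+o(1)$. This holds even against randomized methods whose target accuracy tends to zero arbitrarily slowly. Theorem 5 shows that the coefficient of $\log(1/\epsilon_0)$ in any bound on the number of calls, if it covers all smooth strongly convex losses, is at least of order $d^2/(k\log d)$. Both theorems allow regularized subproblems, such as proximal steps.

**Organization of this paper.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results, and Section 5 presents the lemmas behind them. Section 6 applies them to poisoned regression, and Section 7 lists what remains open. The proofs are in Appendix A.

## 2 Related Work

**Subspace methods.** Exact minimization on random lines or planes underlies Random Pursuit (Stich et al., 2013), sketch-and-project for positive definite systems (Gower & Richtárik, 2015), and the random embedding method of Cartis et al. (2023). Gupta et al. (2026) analyze a walk like that of [S] for continuous losses. Our upper bound is the block form of the parallel subspace construction of Smith (1962) and Powell (1964), and we claim no novelty for it.

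**Comparison to existing lower bounds.** Braverman et al. (2020) used Wishart matrices to show that linear regression needs nearly $d$ gradients. Arjevani & Shamir (2016) allow exact coordinate steps, but only for oblivious linear iterations. Kerger (2026) and Zhang et al. (2026) treat exact values of nonsmooth convex functions.

The closest work is by Dorn et al. (2026). They prove that $L$-smooth quadratics with a minimizer of norm at most $R$ need $\Omega(d\min\{d,\sqrt{LR^2/\varepsilon}\})$ exact values for error $\varepsilon$. A call on a quadratic can be simulated by $\binom{k+2}{2}$ values, so their theorem gives $\Omega(d^2/k^2)$ calls at high accuracy. To our knowledge, the order $d^2/k$ was not known for growing $k$. They also use nested instances to prove an $\Omega(d\log(1/\varepsilon))$ bound on the number of values for smooth convex functions.

**Ideas that we borrow.** Dorn et al. (2026) condition a Wishart matrix on linear measurements and use a trace identity on the resulting affine slice. Lemmas 8 and 9 are counterparts for nonlinear answers, with a Jacobian of the kind found in the Kac–Rice formula. Lemma 10 follows the pattern of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). Its log-determinant potential is familiar from the analysis of BFGS (Byrd & Nocedal, 1989). Theorem 5 uses the nesting idea just mentioned.

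## 3 Preliminaries

**Notation.** A $k$-plane is a $k$-dimensional affine subspace, and smooth means $C^\infty$. We write $|x|$ for the Euclidean norm, $x_1$ for the first coordinate of $x$, and $\|A\|$ for the operator norm. A point $\hat x$ is **$\epsilon_0$-accurate** if $\ell(\hat x)-\alpha\le\epsilon_0(\ell(0)-\alpha)$. A **slice** is a nonempty intersection of the open positive definite cone with an affine space of symmetric matrices.

**Oracle model.** All our losses are strongly convex. An algorithm has two operations.

- In a **call**, it names a $k$-plane and a smooth convex function $\psi:\mathbb R^d\to\mathbb R$. It receives the minimizer of $\ell+\psi$ on the plane. The black box of [S] is the case $\psi=0$.
- In an **evaluation**, it receives the value of $\ell$, or one directional derivative, at a point of its choice.

A run with $t$ calls and $q$ evaluations has **cost** $kt+q$. Answers are exact and computation is free. The operations and the output are Borel functions of an independent random seed and the earlier answers. Cost bounds hold on every run.

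**Wishart matrices.** Let $G$ be a $(d+1)\times d$ standard Gaussian matrix, with $d\ge2$, and let $P$ be the law of $A=G^TG$. Its density on the positive definite cone is proportional to $e^{-\operatorname{tr}A/2}$. Define
$$\ell_A(x)=x^TAx-2x_1,\qquad s=s(A)=\min_{z_1=1}z^TAz=\frac1{(A^{-1})_{11}}.$$
Then $\min\ell_A=-1/s$. Let $z^*$ attain the minimum defining $s$, and let $A_-$ be $A$ without its first row and column.

The analysis uses the reweighted law $dQ=(s/2)\,dP$. The symbol $\mathbb E$ always refers to $Q$.

**Lemma 1** *$Q$ is a probability measure and $\mathbb E\operatorname{tr}A^{-1}<\infty$. Put $Z=\operatorname{tr}(A_-^{-1})/s$. For an absolute constant $C_0\ge1$,*
$$\mathbb E\|A\|\le C_0d,\qquad (\mathbb EZ^{5/4})^{4/5}\le C_0d,\qquad \log\det\mathbb EA-\mathbb E\log\det A\le3d.$$
*The first of these three bounds also holds under $P$.*

**Log-concavity.** Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular the function $F$ below is log-concave with $F(0)=1$, which gives the following.

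**Lemma 2** *Let $\nu$ be a probability measure with a log-concave density on a convex set, and let $\sigma>0$ be concave on that set. Then $F(x)=\nu(\sigma\ge x)$ satisfies $F(\theta x)\ge F(x)^\theta$ for $x\ge0$ and $0<\theta\le1$.*

## 4 Our Results

We begin with quadratics, where the upper and lower bounds meet, and then turn to general convex losses.

### 4.1 Quadratic losses

---

**Algorithm 1** Parallel planes

1. Set $F\leftarrow\mathbb R^d$.
2. While $\dim F>k$:
   - Choose a $k$-dimensional linear subspace $\eta$ parallel to $F$.
   - Choose $\dim F-k+1$ points of $F$ that are affinely independent modulo $\eta$.
   - Minimize $\ell$ on the translate of $\eta$ through each point, and replace $F$ by the affine hull of the answers.
3. Return the minimizer of $\ell$ on a $k$-plane containing $F$.

---

**Proposition 3** *Algorithm 1 returns the minimizer of every strictly convex quadratic, using at most $d^2/(2k)+\lceil d/k\rceil$ calls.*

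Our main theorem says that slightly fewer calls do not even give constant accuracy.

**Theorem 4** *For all $\beta,\gamma\in(0,1)$ there are $c,\epsilon_0>0$ with the following property. Let $1\le k\le cd$ and $A\sim P$. Every algorithm of cost at most $(1-\beta)d^2/2$ returns an $\epsilon_0$-accurate point for $\ell_A$ with probability at most $\gamma$.*

Thus, if $k/d\to0$ and $\epsilon_0\to0$, the optimal number of calls without evaluations, for any fixed success probability, is
$$(1+o(1))\,\frac{d^2}{2k}.$$
The hard instance is only polynomially conditioned. Translating its density gives $P(A\succeq xI)=e^{-dx/2}$, so by Lemma 1 its condition number is $O(d^2)$ with probability at least $0.99$.

### 4.2 Smooth convex losses

**Theorem 5** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le cd$ and $0<\epsilon_0\le d^{-7}$. There is a distribution on smooth strongly convex losses, depending only on $d$ and $\epsilon_0$, for which every algorithm of cost at most*
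$$c\,d^2\,\frac{\log(1/\epsilon_0)}{\log d}$$
*returns an $\epsilon_0$-accurate point with probability at most $1/10$.*

We add three comments.

1. The walk of [S], with $N$ rounds of $T$ planes, has cost $(k+1)NT$. To succeed on this family it needs $NT=\Omega\big(d^2\log(1/\epsilon_0)/(k\log d)\big)$. This does not contradict Theorem 3 of [S], which is conditional on the gap. It shows that no redesign of the walk gives a dimension-free bound once that condition is replaced by strong convexity.
2. The bound on the cost is optimal for this family up to the factor $\log d$. The minimizers lie in a known ball, on which $|\ell|\le O(d^4)(\ell(0)-\alpha)$. The center of gravity method (Bubeck, 2015, Theorem 2.1) therefore needs $O(d\log(1/\epsilon_0))$ gradients and values, at cost $O(d^2\log(1/\epsilon_0))$.
3. The condition numbers of these losses are unbounded as $\epsilon_0\to0$.

## 5 Main theoretical technique

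Both lower bounds follow from one statement about queries to the matrix $A$. We define queries broadly, because the proofs use several kinds.

**Definition 6** *A **query of width $m\ge1$** on a slice $\Omega$ is a smooth map $a:\Omega\to\mathbb R^m$ with the following property. Each answer $a$ determines an invertible matrix $L_a$, a matrix $V_a\in\mathbb R^{d\times m}$, a matrix $H_a\succeq0$, and a linear map $\Lambda_a$ from the direction space of $\Omega$ to $\mathbb R^m$. At every $A$ with that answer:*

*(i) the level set of the query through $A$ is $\Omega\cap(A+\ker\Lambda_a)$;*

*(ii) $V_a^TAV_a+H_a\succ0$, and the differential satisfies $L_a\,da=(V_a^TAV_a+H_a)^{-1}\Lambda_a$.*

An affine function of $A$, such as an evaluation of $\ell_A$, is a query of width $1$ with $V_a=0$ and $H_a=L_a=1$.

A call on $\ell_A$ is a query of width $k$. Indeed, write the plane as $\{x+Vy:y\in\mathbb R^k\}$. The answer $y$ is characterized by
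$$V^T\big(A(x+Vy)-e_1+\tfrac12\nabla\psi(x+Vy)\big)=0 .$$
For fixed $y$ this equation is affine in $A$, which gives (i). Differentiating in a direction $E$ gives (ii):
$$\big(V^TAV+\tfrac12V^T\nabla^2\psi(x+Vy)\,V\big)\,\dot y=-V^TE(x+Vy).$$

A **procedure** makes queries adaptively, each on the slice of matrices consistent with the earlier answers. It may be randomized, and all its choices are Borel.

**Theorem 7** *For all $\beta,\gamma\in(0,1)$ there are $c>0$ and $\epsilon\in(0,1/2]$ with the following property. Let $d\ge1/c$ and $A\sim P$. Suppose that a procedure makes queries of width at most $cd$ each, and of total width at most $(1-\beta)d^2/2$.*

*(a) If it outputs $z$ with $z_1=1$, then $s\ge(1-\epsilon)z^TAz$ with probability at most $\gamma$.*

*(b) If it outputs $\hat x$, then $\hat x$ is $\epsilon$-accurate for $\ell_A$ with probability at most $\gamma$.*

Theorem 4 is a special case of (b). The proof rests on three lemmas, in which $A\sim Q$. We write $\mathcal F$ for the information in the seed and the answers, at an almost surely finite stopping time. Conditional expectation is denoted by $\mathbb E_{\mathcal F}$ or by a bar, as in $\bar A$.

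**Lemma 8** *Given $\mathcal F$, the matrix $A$ almost surely has density proportional to*
$$s(A)\,e^{-\operatorname{tr}A/2}\prod_j\det M_j,\qquad M_j=W_j^TAW_j+H_j\succ0,\tag{1}$$
*on a slice of dimension $D=\binom{d+1}2-\sum_j\rho_j$. Here $M_j$ has size $\rho_j\times\rho_j$, and $\rho_j$ is at most the width of the $j$-th query. The slice, the $W_j$ and the $H_j\succeq0$ are determined by $\mathcal F$.*

Since $s$ is concave, the density (1) is log-concave.

**Lemma 9** *Almost surely,*
$$D=\mathcal E+\sum_j\Big(\operatorname{tr}\big(\bar M_j\,\mathbb E_{\mathcal F}[M_j^{-1}]\big)-\rho_j\Big),\qquad\text{where}\quad \mathcal E=\mathbb E_{\mathcal F}\left[\frac{z^{*T}(\bar A-A)z^*}{s}\right].\tag{2}$$

**Lemma 10** *Let $0<\delta\le1$. A procedure whose queries have width at most $m$ can be continued by a random number $J$ of queries of width at most $m$, with $\mathbb EJ\le3456\,d/\delta^4$, so that at the end every factor in (1), old or new, satisfies*
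$$\mathbb E_{\mathcal F}[M_j^{-1}]\preceq(1+\delta)\bar M_j^{-1}.\tag{3}$$

**Contextualizing Lemma 10.** A single determinant can contribute a lot to (2). For a $k\times k$ matrix $M$ with density proportional to $\det M\,e^{-\operatorname{tr}M/2}$, the corresponding term equals $k(k+1)/2$. Charging this to every call would give only $d^2/k^2$. Lemma 10 lowers the charge to $\delta k$. Its overhead is an expected total width of $O(kd/\delta^4)$, which is negligible against $d^2$ when $k=o(d)$.

### 5.1 Using Lemmas 8–10 to prove Theorem 7

Once the procedure has chosen $z$, we reveal $Az$ and apply Lemma 10. The dimension $D$ is still of order $d^2$, and the determinants account for only part of it. So $\mathcal E$ is of order at least $d^2$. But $(\bar A-A)z=0$, so $z^*$ can be replaced by $z^*-z$ in $\mathcal E$. If $z$ had a fair chance of being nearly optimal, log-concavity would force $\mathcal E$ to be much smaller than $d^2$. Appendix A.6 gives the details.

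## 6 Data poisoning

Theorem 7 applies to linear regression, the first model tested in [S]. An adversary can make any least squares problem hard by adding large random points, without knowing the algorithm.

**Corollary 11** *Let $\beta,\gamma,c,\epsilon$ be as in Theorem 7, and let $1\le k\le cd$. Take any training set $(X_0,b_0)$ with $d$ features, possibly empty. Append $d+2$ points whose features and labels are independent $N(0,\kappa)$ variables, where $\kappa>0$ and $\kappa\ge\|X_0\|_F^2+|b_0|^2$. Let $\ell(x)=|Xx-b|^2$ be the resulting loss. Every algorithm of cost at most $(1-\beta)d^2/2$ achieves $\ell(\hat x)\le(1+\epsilon)\min\ell$ with probability at most $2\gamma$.*

With an empty clean set, this is ordinary Gaussian regression on $d+2$ samples. The corollary concerns the training loss, and makes no claim about test error.

## 7 Discussion

On our instances, minimizing over a whole $k$-plane is worth no more than the $k$ numbers that it returns. For quadratics this holds with the exact leading constant when $k=o(d)$.

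Our constant $c$ is small, and the argument does not cover planes of dimension close to $d$. Theorem 5 leaves a factor $\log d$ in the cost. The upper bound that nearly matches it uses evaluations, and we do not know whether unregularized calls alone can do as well. We have also not determined the number of calls needed under a prescribed condition number.

## References

- [S] *A new stochastic optimization technique for combating data poisoning attacks.* Manuscript.
- Y. Arjevani, O. Shamir (2016). Dimension-free iteration complexity of finite sum optimization problems. arXiv:1606.09333.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth (2020). The gradient complexity of linear regression. *COLT*. arXiv:1911.02212.
- S. Bubeck (2015). Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.* 8.
- R. Byrd, J. Nocedal (1989). A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26.
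- C. Cartis, E. Massart, A. Otemissov (2023). Global optimization using random embeddings. *Math. Program.* 200.
- Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, A. Gasnikov (2026). Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
- H. Federer (1969). *Geometric Measure Theory.* Springer.
- R. Gower, P. Richtárik (2015). Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36.
- K. Gupta, S. D. Miller, P. Ravikumar, R. Venkatesan (2026). Stochastic global optimization of continuous functions via random walks on Grassmannians. arXiv:2605.14151.
- P. Kerger (2026). Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335.
- A. Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- R. Muirhead (1982). *Aspects of Multivariate Statistical Theory.* Wiley.
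- M. J. D. Powell (1964). An efficient method for finding the minimum of a function of several variables without calculating derivatives. *Comput. J.* 7.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math.* 34.
- P. Raghavendra, N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- C. S. Smith (1962). The automatic computation of maximum likelihood estimates. National Coal Board report.
- S. Stich, C. Müller, B. Gärtner (2013). Optimization of convex functions with random pursuit. *SIAM J. Optim.* 23.
- H. Zhang, C. Zhang, Z. Qi, Z. Lin (2026). Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.

# A Appendix

## A.1 Proof of Lemma 1

We use the following standard facts about $P$ (Muirhead, 1982, Section 3.2).

- $s\sim\chi_2^2$, independently of $(A_-,z^*)$.
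- Given $A_-$, the last $d-1$ coordinates of $z^*$ have law $N(0,A_-^{-1})$.
- Each diagonal entry of $A_-^{-1}$ has the law of $1/\chi_3^2$.
- $\det A$ has the law of a product of independent variables $\chi^2_2,\dots,\chi^2_{d+1}$.

The first fact shows that $Q$ is a probability measure. It changes the law of $s$ to $\chi_4^2$, and keeps both the law of $(A_-,z^*)$ and the independence. Equivalently, $Q$ is the law of $G^TG+\xi e_1e_1^T$ with an independent $\xi\sim\chi_2^2$.

The bounds on $\|A\|$ follow because $\|G\|^2$ has mean $O(d)$. Both $1/\chi_3^2$ and $1/\chi_4^2$ have finite moments of order $5/4$, so independence and Minkowski's inequality give the bound on $Z$. The identity $\operatorname{tr}A^{-1}=\operatorname{tr}A_-^{-1}+|z^*|^2/s$ shows that $\mathbb E\operatorname{tr}A^{-1}<\infty$.

Finally, $\mathbb EA\preceq(d+3)I$. The mean of $\log\chi_2^2$ is positive. For $i\ge3$, Jensen's inequality applied to $1/\chi_i^2$ shows that $\log\chi_i^2$ has mean at least $\log(i-2)$. Hence
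$$\log\det\mathbb EA-\mathbb E\log\det A\le d\log(d+3)-\log (d-1)!\le d+3+\log d\le3d.\qquad∎$$

## A.2 Proof of Proposition 3

Suppose that $F$ contains the minimizer. Let $F'$ be the set of points of $F$ at which $\nabla\ell$ is orthogonal to $\eta$. It is an affine subspace that contains the minimizer and meets each translate of $\eta$ in $F$ exactly once. So $\dim F'=\dim F-k$. The answers are $\dim F'+1$ affinely independent points of $F'$, and their affine hull is $F'$.

Thus $F$ always contains the minimizer, and the last call returns it. The number of calls is
$$1+\sum_{i\ge1,\ ik<d}(d-ik+1)\le \lceil d/k\rceil+\int_0^{d/k}(d-xk)\,dx=\lceil d/k\rceil+\frac{d^2}{2k}.\qquad∎$$

## A.3 Proof of Lemma 8

We use induction on the number of queries. Fix the history, so that $A$ has a density $p$ on a slice $\Omega$ of dimension $D$, and consider the next query $a$. Its equations may be partly implied by earlier ones, so we must allow $da$ to have deficient rank.

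By (ii), the rank of $da$ equals that of $\Lambda_a$, and is constant on each level set. Let $\Omega_\rho$ be the set where the rank is $\rho$. By (i), it is a union of level sets, each a slice of dimension $D-\rho$. If $\Omega_0$ is nonempty, then $a$ is constant and nothing changes. So let $\rho\ge1$.

Take $A_0\in\Omega_\rho$, and a small $\rho$-dimensional disc in $\Omega$ centered at $A_0$ and transversal to $\ker da(A_0)$. The kernel of $da$ varies continuously on $\Omega_\rho$. By (i), the level set of every $A\in\Omega_\rho$ close enough to $A_0$ therefore meets the disc. It follows that $a(\Omega_\rho)$ is covered by countably many smooth images of $\rho$-dimensional discs, so it is countably $\rho$-rectifiable.

We apply the coarea theorem for Lipschitz maps into rectifiable sets (Federer, 1969, Theorem 3.2.22) to countably many compact pieces of $\Omega_\rho$. It gives two conclusions. First, for almost every $A\in\Omega_\rho$, the image of $da(A)$ is the approximate tangent space $T_a$ of $a(\Omega_\rho)$ at the answer. Second, for Borel $\phi\ge0$,
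$$\int_{\Omega_\rho}\phi\,d\mathcal H^D=\int_{a(\Omega_\rho)}\int_{a^{-1}(y)}\frac{\phi}{\operatorname{Jac}}\;d\mathcal H^{D-\rho}\,d\mathcal H^\rho(y).$$
Here $\mathcal H$ denotes Hausdorff measure, and $\operatorname{Jac}$ is the product of the nonzero singular values of $da$. So the conditional density on the level set is proportional to $p/\operatorname{Jac}$.

Put $M=V_a^TAV_a+H_a$. By (ii), $M$ maps $L_aT_a$ onto $\operatorname{im}\Lambda_a$, and both spaces depend only on the answer. Let the columns of $U$ and $U'$ be orthonormal bases of these spaces, and write $MU=U'C$. Up to a factor depending only on the answer, $1/\operatorname{Jac}$ equals $|\det C|$. Also
$$0<\det(U^TMU)=\det(U^TU')\det C.$$
Hence the new density is proportional to $p\cdot\det(U^TMU)$. This is a factor of the required form, with $W=V_aU$ and $H=U^TH_aU$. The statement at a stopping time follows by conditioning on its value. ∎

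## A.4 Proof of Lemma 9

By Lemma 1, $\mathbb E_{\mathcal F}\operatorname{tr}A^{-1}<\infty$ almost surely. Fix such a history, with density $p$ on the slice $\Omega$. If $D=0$, all terms of (2) vanish, so assume $D\ge1$. By (1),
$$\nabla\log p=\frac{z^*z^{*T}}s-\frac I2+\sum_jW_jM_j^{-1}W_j^T.\tag{4}$$

For $0<\theta\le1$ put $g=(\det A)^\theta p$. Along each ray from $\bar A$ in $\Omega$, the function $g$ either tends to zero at a singular matrix or decays exponentially. Integrating $\partial_r(r^Dg)$ in polar coordinates around $\bar A$ therefore gives
$$\mathbb E_{\mathcal F}\Big[(\det A)^\theta\Big(D+\big\langle\nabla\log p+\theta A^{-1},\,A-\bar A\big\rangle\Big)\Big]=0,$$
provided the integrand is absolutely integrable.

To check this, note that $z^*z^{*T}/s$ and each $W_jM_j^{-1}W_j^T$ lie between $0$ and $A^{-1}$. So the integrand is bounded, uniformly in $\theta$, by a constant times
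$$(1+\det A)(1+\operatorname{tr}A+\operatorname{tr}A^{-1}).$$
This is $\operatorname{tr}A^{-1}$ plus a polynomial, and so is integrable.

Letting $\theta\to0$, dominated convergence gives $D=\mathbb E_{\mathcal F}\langle\nabla\log p,\bar A-A\rangle$. Substitute (4). The term $-I/2$ contributes zero, and the other terms give (2). ∎

## A.5 Proof of Lemma 10

Suppose that some factor $M=W^TAW+H$ violates (3). Choose $h$ with
$$h^T\bar M^{-1}h=1,\qquad \mathbb E_{\mathcal F}[h^TM^{-1}h]>1+\delta,$$
and ask for $y=M^{-1}h$. The level set is given by the affine equation $My=h$, and $M\dot y=-W^TEWy$ in a direction $E$. So this is a query of width at most $m$. We repeat as long as some factor violates (3). We will show that each step lowers $\log\det\bar A$ by at least $\delta^4/1152$ in conditional expectation.

**Step 1: a lower tail.** Let $\mu$ be the current conditional law, and put
$$\sigma=\frac1{h^TM^{-1}h}=\min_{h^Tu=1}u^TMu.$$
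This is a positive concave function of $A$. We have $\det M=|h|^2\,\sigma\det M_\perp$, where $M_\perp$ is the restriction of the form $M$ to $h^\perp$. By (1), the probability measure $\nu$ proportional to $\mu/\sigma$ is therefore log-concave. The mean of $\sigma$ under $\nu$ is
$$\sigma_0=\frac1{\mathbb E_{\mathcal F}[1/\sigma]}<\frac1{1+\delta},$$
and $d\mu=(\sigma/\sigma_0)\,d\nu$.

Let $F(x)=\nu(\sigma\ge x)$. Lemma 2 gives $F(jx)\le F(x)^j$ for integers $j\ge0$. Hence $\sigma_0\le x\sum_{j\ge0}F(x)^j$, which implies $\nu(\sigma<x)\le x/\sigma_0$. Markov's inequality gives $\nu(\sigma>(1+\delta/2)\sigma_0)\le1-\delta/3$. So the event
$$\delta\sigma_0/6\le\sigma\le(1+\delta/2)\sigma_0$$
has $\nu$-measure at least $\delta/6$, and $\mu$-measure at least $\delta^2/36$. Since $(1+\delta/2)/(1+\delta)\le1-\delta/4$, we obtain
$$\mu(\sigma\le1-\delta/4)\ge\delta^2/36.\tag{5}$$

**Step 2: the potential drops.** Let $\bar A'$ and $\bar M'$ be the conditional means after the query. Then $\bar M'y=h$, so $y^T\bar M'y=h^Ty=1/\sigma$. By Cauchy–Schwarz, $y^T\bar My\ge(h^Ty)^2=1/\sigma^2$. With $w=Wy$ this gives
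$$0<w^T\bar A'w+y^THy\le\sigma\,(w^T\bar Aw+y^THy).$$
If $\sigma<1$, it follows that $w\ne0$ and $w^T\bar A'w\le\sigma\,w^T\bar Aw$. So $B=\bar A^{-1/2}\bar A'\bar A^{-1/2}$ has an eigenvalue at most $\sigma$.

The function $x-1-\log x$ is nonnegative, and is at least $(1-x)^2/2$ on $(0,1]$. Since $\mathbb E_{\mathcal F}B=I$, inequality (5) yields
$$\mathbb E_{\mathcal F}\big[\log\det\bar A-\log\det\bar A'\big]=\mathbb E_{\mathcal F}\big[\operatorname{tr}B-d-\log\det B\big]\ge\frac{\delta^2}{36}\cdot\frac{\delta^2}{32}=\frac{\delta^4}{1152}.$$

**Step 3: counting the steps.** At every stage, Jensen's inequality gives
$$\mathbb E\log\det A\le\mathbb E\log\det\bar A\le\log\det\mathbb EA.$$
Summing over the first $n$ steps and using Lemma 1, we get $\mathbb E[\min(J,n)]\,\delta^4/1152\le3d$. Now let $n\to\infty$. ∎

## A.6 Proof of Theorem 7

We first prove (a). Put $\gamma'=\gamma^2/20$ and $\delta=\beta/2$, and run the procedure with $A\sim Q$. After it outputs $z$, reveal $Az$ through $d$ queries of width $1$. Then apply Lemma 10, and let $\mathcal F$ be the final information.

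**A lower bound on $\mathcal E$.** By (3), the sum in (2) is at most $\delta\sum_j\rho_j$. Also $\sum_j\rho_j\le(1-\beta)d^2/2+d+cdJ$. Therefore
$$\mathcal E\ge\frac{d^2}2-(1+\delta)\sum_j\rho_j\ge\frac{\beta d^2}4-2d-2cdJ.$$
Since $d\ge1/c$, we have $\mathbb E[2d+2cdJ]\le cd^2(2+6912/\delta^4)$. For $c$ small enough in terms of $\beta$ and $\gamma$, Markov's inequality gives
$$Q(\mathcal E<\beta d^2/8)\le\gamma'.\tag{6}$$

**An upper bound on $\mathcal E$.** Let $v=z^TAz$, which is determined by $\mathcal F$. Put $R=1-s/v$ and $e=z^*-z$. The first coordinate of $e$ vanishes and $Az^*=se_1$. Hence $e^TAe=v-s=vR$, and $|e|^2\le vR\operatorname{tr}A_-^{-1}$. Because $(\bar A-A)z=0$, Hölder's inequality gives
$$\mathcal E=\mathbb E_{\mathcal F}\left[\frac{e^T(\bar A-A)e}s\right]\le\|\bar A\|\,v\,\mathbb E_{\mathcal F}[RZ]\le\|\bar A\|\,v\,(\mathbb E_{\mathcal F}R^5)^{1/5}(\mathbb E_{\mathcal F}Z^{5/4})^{4/5}.\tag{7}$$

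Let $g$ consist of the last $d-1$ coordinates of $Az$. It is determined by $\mathcal F$, and $vR=g^TA_-^{-1}g$. If $g=0$, then $R=0$ on the whole slice. Otherwise
$$1/R=v\min_{g^Tu=1}u^TA_-u$$
is concave on the slice. Put $\pi=Q(R\le\epsilon\mid\mathcal F)$. In both cases, using Lemma 2 in the second, we have for $y\ge\epsilon$
$$Q(R>y\mid\mathcal F)\le1-\pi^{\epsilon/y}\le\frac\epsilon y\log\frac1\pi.$$
Integrating against $5y^4\,dy$ and using $0\le R\le1$ gives
$$\mathbb E_{\mathcal F}R^5\le\epsilon\big(1+2\log(1/\pi)\big).\tag{8}$$

**Comparing the bounds.** Each of the following five events has $Q$-probability at most $\gamma'$:

- $\mathcal E<\beta d^2/8$, by (6);
- $\|\bar A\|>C_0d/\gamma'$, by Lemma 1 and the inequalities of Jensen and Markov;
- $(\mathbb E_{\mathcal F}Z^{5/4})^{4/5}>C_0d/\gamma'$, for the same reason;
- $s>4/\gamma'$, because $\mathbb Es=4$;
- $R\le\epsilon$ and $\pi<\gamma'$, by the definition of $\pi$.

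Suppose that $R\le\epsilon\le1/2$ and none of these events occurs. Then $v\le2s\le8/\gamma'$, and (7) and (8) imply
$$\frac\beta8\le\frac{8C_0^2}{\gamma'^3}\Big(\epsilon\big(1+2\log(1/\gamma')\big)\Big)^{1/5}.$$
Choose $\epsilon$, in terms of $\beta$ and $\gamma$ only, so small that this is false. Then $Q(R\le\epsilon)\le5\gamma'$. Under $P$ we have $s\sim\chi_2^2$, so
$$P(R\le\epsilon)\le P(s\le\gamma)+\frac2\gamma\,Q(R\le\epsilon)\le\frac\gamma2+\frac{10\gamma'}\gamma=\gamma.$$
This proves (a).

For (b), put $z=\hat x/\hat x_1$ if $\hat x_1\neq0$, and $z=e_1$ otherwise. If $\hat x$ is $\epsilon$-accurate, then $\ell_A(\hat x)\le-(1-\epsilon)/s<0$, so $\hat x_1\neq0$. The minimum of $\ell_A$ on the line $\mathbb Rz$ is $-1/(z^TAz)$. Hence $s\ge(1-\epsilon)z^TAz$, and (a) applies. ∎

## A.7 Proof of Theorem 5

Let $c_1$ and $\epsilon_1$ be the constants of Theorem 7 for $\beta=1/2$ and $\gamma=1/40$. We take $c\le c_1/2$ small. Since $d\ge1/c$, we may assume that $d$ is large.

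**Step 1: nested quadratics.** Put $\lambda=4C_0d$. The event $\lambda^{-1}I\preceq A\preceq\lambda I$ has $P$-probability at least $e^{-d/(2\lambda)}-1/4\ge1/2$. On this event,
$$-\lambda\le\min\ell_A\le-\frac1\lambda,\qquad \ell_A(u)\le2\lambda|u|^2+1,\qquad \ell_A(u)\le0\ \Rightarrow\ |u|\le2\lambda.\tag{9}$$
Set
$$\tau=\frac{\epsilon_1}{8\lambda},\qquad r^2=\frac\tau{4\lambda^3},\qquad\omega=\frac{r^2}{8\lambda^2},\qquad\tau_i=\tau\omega^{i-1},\qquad n=\left\lfloor\frac{\log(1/\epsilon_0)}{7\log d}\right\rfloor\ge1.$$
Then $\omega\lambda\le\tau$. Moreover $\omega$ is a constant times $d^{-6}$, so $\omega\ge d^{-7}$ and $\epsilon_0\le\omega^n$.

Draw $A_1,\dots,A_n$ independently from $P$ conditioned on the event above. Starting from $o_1=0$ and $b_1=0$, define
$$f_i(x)=b_i+\omega^{i-1}\ell_{A_i}\!\left(\frac{x-o_i}{r^{i-1}}\right),\qquad o_{i+1}=\arg\min f_i,\qquad b_{i+1}=\min f_i+3\tau_i.$$
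Let $K_i=\{f_i\le\min f_i+8\tau_i\}$. By (9), if $x\in K_i$, then $(x-o_i)/r^{i-1}$ is $\epsilon_1$-accurate for $\ell_{A_i}$.

For $i<n$, write $u=(x-o_{i+1})/r^i$ and $\Delta=f_i(x)-\min f_i=\omega^{i-1}r^2u^TA_iu$. The first two parts of (9) give
$$2\tau_i\le f_{i+1}(x)-\min f_i\le4\tau_i+\Delta/4.$$
On $K_{i+1}$ we have $\ell_{A_{i+1}}(u)\le0$, so $|u|\le2\lambda$ and $\Delta\le\tau_i$. Outside $K_i$ we have $\Delta>8\tau_i$. Therefore
$$K_{i+1}\subset K_i,\qquad f_i+\tau_i\le f_{i+1}\ \text{ on }K_{i+1},\qquad f_{i+1}+\tau_i\le f_i\ \text{ outside }K_i.\tag{10}$$

**Step 2: gluing.** Let $\phi$ be a smooth even probability density that is positive exactly on $(-1,1)$. Define
$$\operatorname{smax}_\delta(a,b)=\int\max(a,b+\delta \xi)\,\phi(\xi)\,d\xi.$$
This function is smooth and convex. It is at least $\max(a,b)$, with equality when $|a-b|\ge\delta$. Its partial derivatives are nonnegative and sum to $1$, and the second one vanishes exactly when $a\ge b+\delta$.

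Put $\ell^{(1)}=f_1$, $\ell^{(i+1)}=\operatorname{smax}_{\tau_i}(\ell^{(i)},f_{i+1})$ and $\ell=\ell^{(n)}$. The Hessian of $\ell^{(i+1)}$ dominates a convex combination of the Hessians of $\ell^{(i)}$ and $f_{i+1}$. So all these functions are smooth and strongly convex. By (10) and induction,
$$\ell\ge\ell^{(i)}\ge f_i,\qquad\ell=\ell^{(i)}\ \text{ outside }K_i,\qquad\ell^{(i)}=f_i\ \text{ on }K_i.\tag{11}$$
Thus $\alpha=\min f_n$ and $\alpha\ge\min f_1\ge-\lambda$. Since $0\notin K_1$, we have $\ell(0)=0$. An $\epsilon_0$-accurate point satisfies $f_n(\hat x)-\min f_n\le\epsilon_0\lambda\le\tau_n$, and so lies in $K_n$.

We also record the bounds used in comment 2 of Section 4.2. On the boundary of $K_1$ we have $\ell=f_1\le-1/(2\lambda)$, so $\ell(0)-\alpha\ge1/(2\lambda)$. By (9) and convexity, the ball $|x|\le2\lambda$ contains $K_1$, and $|\ell|\le9\lambda^3$ on this ball.

**Step 3: simulating one level.** Fix $A_1,\dots,A_{i-1}$, and let $A=A_i$ be any positive definite matrix. The function $\ell^{(i)}$ is still defined and strongly convex. The *point* of an operation is the point evaluated or the minimizer returned. We claim that an operation on $\ell^{(i)}$ can be simulated, and $f_i$ learned at its point, by queries to $A$ of width at most $k+1$. Their total width is at most three times the cost of the operation.

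An evaluation needs only the value and one directional derivative of $f_i$, both affine in $A$. For $i=1$, a call needs a query of width $k$ and one value.

Now consider a call with $i\ge2$. Identify its plane with $\mathbb R^k$, and let $f$ be the restriction of $f_i$. Then $f$ is affine in $A$, with Hessian $V^TAV$ for a known $V$ of rank $k$. The call minimizes $\Phi(y,f(y))$, where
$$\Phi(y,v)=\operatorname{smax}_{\tau_{i-1}}\big(\ell^{(i-1)}(y),v\big)+\psi(y)$$
is known, smooth and convex.

Let $y^0$ minimize the known function $\ell^{(i-1)}+\psi$ on the plane, and ask for $f(y^0)$. If $\Phi_v(y^0,f(y^0))=0$, then $y^0$ satisfies the optimality condition and is the answer. Otherwise, for every $A$ in the new slice, $\Phi_v>0$ at the minimizer. Indeed, a minimizer with $\Phi_v=0$ is a critical point of $\ell^{(i-1)}+\psi$ on the plane, and so equals $y^0$.

In this second case, ask for the pair $a=(y,v)$, where $y$ is the minimizer and $v=f(y)$. It is a smooth function of $A$ by the implicit function theorem. Put $g=-\Phi_y/\Phi_v$. The level set of $a$ is given by the equations
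$$\nabla f(y)=g(y,v),\qquad f(y)=v,$$
which are affine in $A$. Write $\dot f$ for the variation of $f$ caused by a variation of $A$. Differentiating the two equations gives
$$(V^TAV+H)\,\dot y=g_v\dot f(y)-\nabla\dot f(y),\qquad \dot v-g^T\dot y=\dot f(y),$$
where
$$H=-(g_y+g_vg^T)=\Phi_v^{-1}\begin{pmatrix}I&g\end{pmatrix}\nabla^2\Phi\begin{pmatrix}I&g\end{pmatrix}^T\succeq0.$$
So Definition 6 holds with width $k+1$. We take $V_a=(V\ \ 0)$, $H_a=\operatorname{diag}(H,1)$ and $L_a(\dot y,\dot v)=(\dot y,\dot v-g^T\dot y)$, and $\Lambda_a$ is the pair of right-hand sides. The total width is $k+2\le3k$, which proves the claim.

**Step 4: every level is expensive.** Append an evaluation at $\hat x$ to the algorithm. Let $t_i$ be the index of the first operation whose point lies in $K_i$, with $t_0=0$. Let $S_i$ be the total cost of operations $t_{i-1}+1,\dots,t_i$, with $S_i=\infty$ if $K_i$ is never reached.

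By (11), $\ell$ and $\ell^{(i)}$ agree on the open complement of $K_i$. If a call to either function returns a point there, convexity shows that the same call to the other returns the same point. Hence the runs on $\ell$ and on $\ell^{(i)}$ coincide up to the choice of operation $t_i$, and in both runs the point of that operation lies in $K_i$. In particular, for $i\ge2$, the run up to the choice of operation $t_{i-1}$ is determined by the seed and $A_1,\dots,A_{i-1}$.

Fix these data, and consider the following procedure for $A_i$. It resumes the run at operation $\max(t_{i-1},1)$, and answers according to $\ell^{(i)}$ by Step 3. It stops before the operations after $t_{i-1}$ cost more than $d^2/20$. It then outputs the point with the least value of $f_i$ that it has seen, in the coordinates of $\ell_{A_i}$. If $t_{i-1}=\infty$, it outputs $0$.

The queries have width at most $k+1\le c_1d$, and total width at most $3(k+d^2/20)\le d^2/4$. If $S_i\le d^2/20$, the output is $\epsilon_1$-accurate. By Theorem 7(b), an accurate output has probability at most $1/40$ when $A_i\sim P$. Our conditioning of $A_i$ at most doubles this probability. Therefore
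$$\Pr(S_i\le d^2/20)\le1/20\qquad\text{for every }i.$$

Since $n\ge\log(1/\epsilon_0)/(14\log d)$, the cost of the algorithm, including the appended evaluation, is at most $nd^2/40$ when $c$ is small. If the algorithm succeeds, it reaches $K_n$, and $\sum_iS_i\le nd^2/40$. At least $n/2$ of the $S_i$ are then at most $d^2/20$. The expected number of such indices is at most $n/20$, so Markov's inequality bounds the success probability by $1/10$. ∎

## A.8 Proof of Corollary 11

Put $z=(1,x)\in\mathbb R^{d+1}$. Then $\ell(x)=\kappa\,z^T(A+C)z$, where $A$ has law $P$ in dimension $d+1$. The matrix $C\succeq0$ comes from the clean data and has $\operatorname{tr}C\le1$. The density of $A'=A+C$ is at most $e^{\operatorname{tr}C/2}<2$ times that of $P$.

On the hyperplane $z_1=1$, the functions $z^TA'z$ and $\ell_{A'}$ differ by a constant. So calls and evaluations are queries to $A'$ of widths $k$ and $1$. The inequality $\ell(\hat x)\le(1+\epsilon)\min\ell$ implies $s(A')\ge(1-\epsilon)\hat z^TA'\hat z$ for $\hat z=(1,\hat x)$. By Theorem 7(a), this has probability at most $\gamma$ when $A'\sim P$, and hence at most $2\gamma$ under the actual law of $A'$. ∎
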